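# Exact Delay Distribution and Delay Tails of Multichannel Parallel Contention Tree Algorithms

Claude

*Autonomous unpublished manuscript*

**Abstract.** A multichannel parallel contention tree algorithm (MP-CTA) resolves a collision of $N$ contenders level by level on $H$ channels. Its access delay distribution has been known only approximately, for fair binary splitting. We derive the exact distribution for fair $Q$-ary splitting, any $H$, and a receiver that decodes up to $R$ simultaneous packets. For fixed $Q$, its first $d$ values cost $O(dN^2\log N)$ arithmetic operations. When a time slot holds $G$ whole contention frames, this distribution is within $O(N^{-1/2}+G\log N/N)$ in $\ell^1$ of an explicit staircase. For fair or biased splitting, $G\ge2$ and large $N$, we also treat all deadlines beyond the mean load of the tree. We determine the logarithm of the miss probability up to $O(\log N)$, uniformly in $G$ and the deadline, and show that the tail becomes geometric past an explicit threshold.

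## I. Introduction

Contention-based access lets many devices share a medium without reservations. Tree algorithms make such access stable by repeatedly splitting the devices that collide. With several channels, several branches can be served at once, which reduces the delay. A reliability guarantee then requires the distribution of that delay, and especially its tail.

Gürsu, Martínez Alba and Kellerer [1] introduced the MP-CTA and derived an approximate probability mass function (pmf) of its access delay. Their formula covers fair binary splitting, treats the numbers of time slots per level as a Markov chain, and sums over integer partitions. It is validated by simulation and has no error bound. We improve on it in three ways.

1. For fair splitting, Theorem 3 gives the exact pmf in polynomial time, for every branching factor, number of channels and reception capability.
2. For fair splitting with $G$ frames per time slot, Theorem 4 gives a closed-form approximation with a proven error. The order of the error is optimal for fixed $G$.
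3. For any splitting probabilities, $G\ge2$ and large $N$, Theorem 5 estimates the tail at every deadline beyond the mean load. The estimate is correct up to a power of $N$ throughout, and up to a constant factor in an explicit range.

Section II presents the model and earlier work. Section III contains the exact analysis, and Section IV the analysis for many contenders. Section V gives examples, and Section VI concludes.

## II. Background

### A. Preliminaries

Tree algorithms are due to Tsybakov and Mikhailov [2] and Capetanakis [3]. We describe them by giving each contender an infinite string of independent digits in $\{1,\dots,Q\}$, $Q\ge2$, with law $p=(p_1,\dots,p_Q)$ and all $p_i>0$. The $m$th digit is the branch taken after the $m$th collision. Splitting is *fair* if $p_i=1/Q$ for all $i$. For a word $w$, we write $|w|$ for its length, or *level*, and $p_w$ for its probability.

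Fix $R\ge1$ and $N>R$. A word is a *collision* if more than $R$ strings begin with it. The *contention slots* are the root and the children of collisions. A contention slot that is not a collision delivers all its packets. The $Q$ children of a collision form a *frame*.

### B. Delay Definition

The access delay is the number of time slots from the initial collision to the success of a tagged contender. It depends on the number of channels.

*1) Single channel.* Depth-first delay is treated in [4]. Generating functions for the length of the tree appear in [7] and, with multi-packet reception, in [8]. Mean delays under interference cancellation are studied in [9]. The number of collisions is the size of a random trie and is asymptotically normal [12], [13].

*2) $Q$ channels.* Here one frame is served per time slot, a case studied in [5].

*3) Infinitely many channels.* The delay equals the level of success, whose law is given in [6].

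### C. Arbitrary Number of Channels

In the MP-CTA, the root occupies time slot $0$. Each later level is sent in lexicographic order, $H$ contention slots at a time. Different levels never share a time slot. Thus $x$ collisions at one level cause
$$\tau(x)=\lceil Qx/H\rceil$$
time slots at the next. The rounding couples all subtrees, so the usual recursion on the root is unavailable.

The mean length of a related parallel scheme is studied in [10]. The distribution is approximated in [1] for $Q=2$, $R=1$ and $H=2G$, and that approximation is used for admission control in [11]. We know of no earlier exact distribution for general $H$. We keep the level-wise, balls-into-bins viewpoint of [1], [5], [6].

## III. Exact Analysis of the MP-CTA

Splitting is fair in this section, and $H\ge1$ is arbitrary. Table I lists the main variables.

**Table I. Main variables**

| Variable | Definition |
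|---|---|
| $X_m$ | Number of collisions at level $m$ |
| $K_m$ | Number of contenders in those collisions |
| $M$ | Number of levels containing a collision |
| $Y_n$ | Total number of collisions with $n$ initial contenders |
| $T$ | Number of time slots, $1+\sum_{m\ge0}\tau(X_m)$ |
| $D$ | Time slot in which the tagged contender succeeds |

We write $[a^n]$ for coefficient extraction and set
$$b(a)=\sum_{i=0}^R\frac{a^i}{i!},\qquad \phi(a)=e^a-b(a),\qquad \psi(a,y)=(b(a)+y)^Q-b(Qa).$$

### A. Number of Time Slots Required to Complete the Tree

The idea is to leave the sizes of the collisions unspecified until the final coefficient extraction.

**Definition 1.** A *record* $\omega$ of depth $m$ is a labelling of the contention slots at levels $0,\dots,m$, where level $m$ is nonempty. Each slot $w$ is labelled either as a collision or with its number $i_w\le R$ of contenders. The root is a collision. Every frame must be *admissible*: it contains a collision, or its labels sum to more than $R$.

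Let $x(\omega)$ be the number of collisions at level $m$, and $t(\omega)$ the time slot in which that level ends. The *weight* of $\omega$ is
$$v_\omega(a)=Q^{-mN}\prod_w\frac{(Q^{m-|w|}a)^{i_w}}{i_w!},$$
where the product is over the slots that are not collisions.

**Lemma 1.** The probability of the record $\omega$ is $N!\,[a^N]\,v_\omega(a)\phi(a)^{x(\omega)}$.

*Proof.* The slots in the product and the collisions at level $m$ form a complete prefix code. By admissibility, $\omega$ occurs exactly when each slot $w$ of the first kind holds $i_w$ contenders and each of the second kind holds more than $R$. The occupancies are multinomial with probabilities $Q^{-m}Q^{m-|w|}$. Summing over the possible collision sizes gives the formula. ∎

**Definition 2.** Let
$$W_t(a,y)=\sum_{x\ge0}W_{t,x}(a)y^x=\sum_{\omega:\,t(\omega)=t}v_\omega(a)y^{x(\omega)},$$
where records of all depths are included, and $W_t=0$ for $t<0$.

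**Lemma 2.** We have $W_0=y$ and, for $t\ge1$,
$$W_t(a,y)=Q^{-N}\sum_{x\ge1}W_{t-\tau(x),x}(Qa)\,\psi(a,y)^x.\tag{1}$$

*Proof.* Give weight $y$ to a collision and weight $a^i/i!$ to the label $i$. All labellings of one frame have total weight $(b(a)+y)^Q$. The inadmissible ones have total weight $b(Qa)$, by the multinomial theorem. So the admissible ones have total weight $\psi$.

A record of depth $m+1$ arises uniquely from a record $\omega$ of depth $m$ by labelling its $x=x(\omega)\ge1$ new frames. It ends $\tau(x)$ time slots later. Raising the depth replaces $v_\omega(a)$ by $Q^{-N}v_\omega(Qa)$, and the new frames contribute $\psi^x$. ∎

The weight $v_\omega$ is a multiple of $a^{N-K_m}$. Lemma 1 and the proof of Lemma 2 therefore show that, given a record with $X_m=x\ge1$ and $K_m=k$, the pair $(X_{m+1},K_{m+1})$ equals $(x',k')$ with probability
$$Q^{-k}\,\frac{[a^{k'}]\phi^{x'}}{[a^k]\phi^x}\,[a^{k-k'}y^{x'}]\psi^x.$$
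Hence $(X_m,K_m)$ is an exact Markov chain, which replaces the approximate chain of [1]. Recursion (1) propagates it without forming the transition matrix.

Assign degree $1$ to $a$ and degree $R+1$ to $y$. Every monomial of $\psi$ has degree at least $R+1$, so (1) never lowers degrees. All monomials of degree above $N$ may therefore be discarded.

**Lemma 3.** For fixed $Q$, one step of the truncated recursion takes $O(N^2\log N)$ arithmetic operations over $\mathbb C$, uniformly in $H$ and $R$.

*Proof.* Work modulo $a^{N+1}$ and form $V(y)=\sum_{x=1}^N W_{t-\tau(x),x}(Qa)y^x$. We obtain $V(\psi)$ by the successive substitutions $y\mapsto y-b(Qa)$, $y\mapsto y^Q$ and $y\mapsto y+b(a)$.

The second substitution only moves coefficients. Each of the other two is a single convolution, by the Taylor shift identity [15]:
$$j!\,[y^j]V(y+q)=\sum_{x\ge j}\big(x!\,[y^x]V\big)\frac{q^{x-j}}{(x-j)!}.$$
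This convolution is a product of bivariate polynomials with $O(N^2)$ coefficients. The fast Fourier transform computes it, and the required $O(N)$ powers of $q$, within the stated bound. ∎

**Theorem 1.** For fair splitting and $t\ge1$,
$$\Pr\{T=t+1\}=N!\,[a^N]W_{t,0}(a).$$

*Proof.* Sum Lemma 1 over the records that end in time slot $t$ with no remaining collision. ∎

### B. Access Delay

Rather than condition on the level of the tagged contender, we count the successes of all contenders.

**Definition 3.** Let $h_n$ be the expected number of successes in a given child of a collision of size $n>R$, and let $\chi$ be its generating function:
$$h_n=\sum_{i=1}^R i\binom ni Q^{-i}(1-1/Q)^{n-i},\qquad \chi(a)=\sum_{n>R}h_n\frac{a^n}{n!}.$$

**Lemma 4.** Let $\omega$ have depth $m$ and $x=x(\omega)\ge1$. For each of the $Qx$ contention slots at level $m+1$, the expectation of its number of successes times the indicator of $\omega$ is
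$$N!\,[a^N]\,v_\omega\,\chi\,\phi^{x-1}.$$

*Proof.* In the sum that proves Lemma 1, weight each term by $h_n$, where $n$ is the size of the parent of the chosen slot. This replaces one factor $\phi$ by $\chi$. ∎

#### 1) Mean

**Theorem 2.** Let $\nu(x)=\sum_{j=1}^{Qx}(\tau(x)-\lceil j/H\rceil)$. For fair splitting,
$$\mathrm E D=(N-1)!\sum_{m\ge0}Q^{-mN}\sum_{x=1}^{Q^m}\binom{Q^m}{x}[a^N]\,b^{Q^m-x}\phi^{x-1}\big(x\tau(x)\,a\phi'-\nu(x)\chi\big).$$

*Proof.* Charge each of the $K_m$ contenders entering level $m+1$ its full duration $\tau(X_m)$. Then refund $\tau(X_m)-\lceil j/H\rceil$ for each success in its $j$th contention slot. The total over all levels is the sum of the $N$ delays.

Counting occupancies of all $Q^m$ words of length $m$ gives
$$\Pr\{X_m=x\}=N!\,Q^{-mN}\binom{Q^m}{x}[a^N]b^{Q^m-x}\phi^x.$$
Weighting by $K_m$ replaces $\phi^x$ by $x\,a\phi'\phi^{x-1}$. Weighting by the successes in one slot replaces it by $\chi\phi^{x-1}$. Sum the charges and refunds, and divide by $N$. ∎

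#### 2) Probability mass function

**Theorem 3.** For fair $Q$-ary splitting, any $H,R\ge1$, $N>R$ and $d\ge1$,
$$\boxed{\Pr\{D=d\}=(N-1)!\sum_{x=1}^{N}\sum_{j=1}^{\tau(x)}\min\{H,\;Qx-(j-1)H\}\;[a^N]\,W_{d-j,x}\,\chi\,\phi^{x-1}.}\tag{2}$$
For fixed $Q$, the values $\Pr\{D=1\},\dots,\Pr\{D=d\}$ can be computed together in $O(dN^2\log N)$ arithmetic operations.

*Proof.* By symmetry among contenders, $N\Pr\{D=d\}$ is the expected number of successes in time slot $d$. If this time slot is used, it is the $j$th time slot of the level following a unique record $\omega$. That record satisfies $t(\omega)=d-j$ and $j\le\tau(x)$, where $x=x(\omega)$. The time slot holds $\min\{H,Qx-(j-1)H\}$ contention slots. Summing Lemma 4 over $\omega$ gives (2).

Since $a^{R+1}$ divides $\phi$ and $\chi$, the truncation does not affect (2). Precompute the truncated series $\chi\phi^{x-1}$ for $x\le N$. For each $t$, the $N$ numbers $[a^N]W_{t,x}\chi\phi^{x-1}$ then cost $O(N^2)$ operations, as does each sum (2). Lemma 3 completes the count. ∎

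The cases $H=1$ and $H=Q$ give the exact breadth-first delay on one channel and on $Q$ channels.

## IV. Large Numbers of Contenders

From now on $H=GQ$ for an integer $G\ge1$, so that $\tau(x)=\lceil x/G\rceil$. Unless stated otherwise, the positive constants $c,C$ and those implied by $O$ and $\asymp$ depend only on $p$ and $R$. They may change from line to line. Put
$$\rho=\sum_i p_i^{R+1},\qquad \gamma=\ln\frac1\rho,\qquad \mu_N=\sum_w\Pr\{\mathrm{Poisson}(Np_w)>R\}.$$
Here $\rho$ is the probability that $R+1$ contenders choose the same branch. The quantity $\mu_N$ is the mean number of collisions in a Poisson batch of mean $N$. We call $\mu_N/G$ the *mean load*.

Both parts of this section need a bound on the effect of additional contenders.

**Lemma 5.** Let $1\le z<1/\rho$ and $\beta(z)=(1-\rho)z/(1-\rho z)$. Let $\mathcal E$ be an event determined by the first $m$ digits of $j$ specified contenders. Suppose that on $\mathcal E$ these contenders have at most $k$ distinct prefixes of length $m$. Then
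$$\mathrm E[z^{Y_N};\mathcal E]\le\Pr\{\mathcal E\}\,z^{km}\beta(z)^j\,\mathrm Ez^{Y_{N-j}}.\tag{3}$$
Moreover, $0\le \mathrm EY_n-\mathrm EY_{n-1}\le1/(1-\rho)$ for $n\ge1$.

*Proof.* Reveal the first $m$ digits of all strings. Reveal each of the other $N-j$ strings further, up to its first prefix of length at least $m$ that is not a collision among those $N-j$ strings. This determines $Y_{N-j}$ and $\mathcal E$, which are independent. On $\mathcal E$, the specified contenders create at most $km$ new collisions of length below $m$.

Now insert them one at a time. Reveal the new string until it reaches a word $w$ with $|w|\ge m$ that is not yet a collision. If $w$ held fewer than $R$ strings, no collision of length at least $m$ is created. Otherwise $w$ now holds $R+1$ strings, none revealed beyond $w$. Reveal these until they separate. The number of new collisions is geometric on $\{1,2,\dots\}$, with generating function $\beta(z)\ge1$ and mean $1/(1-\rho)$.

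Iterating proves (3). The case $m=0$, $j=1$ gives the last assertion. ∎

### A. Shape of the Probability Mass Function

Splitting is fair in this subsection.

**Definition 4.** Let $\lambda_m=NQ^{-m}$ and
$$\xi_m=Q^me^{-\lambda_m}\phi(\lambda_m),\qquad r_m=\frac{Q\chi(\lambda_m)}{\phi(\lambda_m)},\qquad \alpha_m=\sum_{j<m}\xi_j.$$
The *staircase* $f_N$ equals $r_m/N$ on $(\alpha_m,\alpha_{m+1}]$ and vanishes beyond $\alpha_\infty=\mu_N$.

**Lemma 6.** Let $U_m$ be the number of successes at level $m+1$. Then
$$\sum_{m\ge0}\big(\mathrm E|X_m-\xi_m|+\mathrm E|U_m-r_m\xi_m|\big)\le C\sqrt N.$$
Also $0\le r_m\le QR$, $\sum_{m\ge1}|r_m-r_{m-1}|\le C$ and $\mathrm EM\le C\ln N$.

*Proof.* First take a Poisson number $N'$ of contenders, with mean $N$. Then $X_m$ and $U_m$ have means $\xi_m$ and $r_m\xi_m$. Each is a sum of $Q^m$ independent terms that are at most $QR$ and vanish unless the corresponding word is a collision. Their variances are thus at most $C\xi_m\le CN\min(\lambda_m,1/\lambda_m)$. The standard deviations sum to $O(\sqrt N)$.

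Adding a contender changes the sequence $(U_m)$ by at most $2R+1$ in $\ell^1$. By Lemma 5, it changes $(X_m)$ by at most $1/(1-\rho)$ in expected $\ell^1$ norm. Since $\mathrm E|N'-N|\le\sqrt N$, the first bound follows.

A frame delivers at most $QR$ packets, so $r_m\le QR$. The function $Q\chi/\phi$ is analytic on $[0,\infty)$. Its derivative decays exponentially, because $h_n\le Cn^R(1-1/Q)^n$. Hence it has finite total variation. Finally, $\Pr\{M>m\}\le N^{R+1}\rho^m$, which gives $\mathrm EM\le C\ln N$. ∎

**Theorem 4.** For fair splitting, $N>R$ and every $G\ge1$,
$$\sum_{d\ge1}\left|\Pr\{D=d\}-\int_{G(d-1)}^{Gd}f_N(u)\,du\right|\le C\left(\frac1{\sqrt N}+\frac{G\ln N}{N}\right).$$

*Proof.* Let $A_m=G\sum_{j<m}\tau(X_j)$. Represent the $j$th frame of level $m+1$ by the interval $(A_m+j-1,A_m+j]$. It is sent in time slot $d$ exactly when this interval lies in $(G(d-1),Gd]$. By Lemma 4, the frames of a level have equal expected numbers of successes given the preceding record. Therefore
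$$\Pr\{D=d\}=\mathrm E\int_{G(d-1)}^{Gd}g,\qquad g=\frac1N\sum_{m<M}\frac{U_m}{X_m}\mathbf 1_{(A_m,A_m+X_m]}.$$
It suffices to bound $\mathrm E\|g-f_N\|_1$, which we do in three steps.

First, replace $U_m/X_m$ by $r_m$. By Lemma 6, this costs $N^{-1}\sum_m\mathrm E|U_m-r_mX_m|\le CN^{-1/2}$.

Second, extend each interval to $(A_m,A_{m+1}]$. This costs at most $QRG\,\mathrm EM/N$.

Third, replace the endpoints $A_m$ by $\alpha_m$. With $r_\infty=\lim r_m$, summation by parts gives, almost everywhere,
$$\sum_m r_m\mathbf 1_{(A_m,A_{m+1}]}=r_\infty\mathbf 1_{(0,A_\infty]}-\sum_{m\ge1}(r_m-r_{m-1})\mathbf 1_{(0,A_m]},$$
and the same identity holds for $\alpha_m$. The cost is thus at most
$$\frac CN\sup_{m\le\infty}\mathrm E|A_m-\alpha_m|\le\frac CN\Big(\sum_j\mathrm E|X_j-\xi_j|+G\,\mathrm EM\Big).$$
Lemma 6 completes the proof. ∎

### B. Tail of the Access Delay

We now allow any splitting law $p$. Additive errors say little about small probabilities, so we use exponential tilting in the manner of [14].

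**Definition 5.** Let $F(\lambda,z)=\sum_{n\ge0}\mathrm E[z^{Y_n}]\lambda^n/n!$. For $0\le\theta<\gamma$, let
$$\Lambda(\theta)=\min_{\lambda>0}\big\{\ln F(\lambda,e^\theta)-N\ln(\lambda/N)-N\big\}.$$

Neither function depends on $G$. Splitting at the root gives the classical equation (compare [7], [8])
$$F(\lambda,z)=z\prod_{i=1}^QF(p_i\lambda,z)-(z-1)b(\lambda).\tag{4}$$
By Lemma 5, $F$ is analytic for $|z|<1/\rho$, and
$$e^\lambda\le F(\lambda,z)\le e^{\beta(z)\lambda}\qquad(\lambda\ge0,\ 1\le z<1/\rho).\tag{5}$$

**Lemma 7.** Fix $0<\theta_0<\gamma$, and allow the constants to depend on $\theta_0$. For large $N$ and $0\le\theta\le\theta_0$:

- (i) $\Lambda(0)=0$, $\Lambda'(0)=\mu_N$ and $\Lambda''(\theta)\asymp N$.
- (ii) $\mathrm Ee^{\theta Y_N}\le C\sqrt N\,e^{\Lambda(\theta)}$.
- (iii) If $\theta>0$, then $\mathrm E(Y_N-k)^+\le CN^{-1/2}\theta^{-2}e^{\Lambda(\theta)-\theta k}$ for every real $k$.
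- (iv) If $k=\Lambda'(\theta)$, then $\mathrm E(Y_N-k)^+\asymp\sqrt N\,e^{\Lambda(\theta)-\theta k}/(1+N\theta^2)$.

*Proof.* See the Appendix. ∎

The next lemma converts numbers of collisions into delays.

**Lemma 8.** Let $Z_d$ be the number of contenders still unresolved after time slot $d\ge0$, so that $\mathrm EZ_d=N\Pr\{D>d\}$. Then
$$\mathrm EZ_d\ge(1-\rho)\,\mathrm E(Y_N-Gd)^+,\qquad Z_d\le QR\,\big(Y_N+(G-1)M-Gd\big)^+,\tag{6}$$
and
$$\Pr\{D>d+1\}\ge\rho\Pr\{D>d\}.\tag{7}$$

*Proof.* Let $B_d$ be the number of frames sent after time slot $d$. There are $Y_N$ frames in total, and $G(T-1)\le Y_N+(G-1)M$. Hence
$$(Y_N-Gd)^+\le B_d\le(Y_N+(G-1)M-Gd)^+.$$
Also $Z_d\le QR\,B_d$, which proves the second inequality in (6).

Condition on the digits used up to time slot $d$. The unresolved contenders sit in collisions whose frames have not been sent, and their later digits are independent of the past. Lemma 5 gives $\mathrm EY_n\le n/(1-\rho)$. So $\mathrm EB_d\le\mathrm EZ_d/(1-\rho)$, which proves the first inequality.

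If the tagged contender is unresolved, choose $R$ others in its collision. With probability $\rho$, all $R+1$ take the same branch. The tagged contender then collides again in a time slot after $d$, so $D>d+1$. ∎

The last stage of the resolution needs separate treatment, since a single group occupies a whole time slot however large $G$ is.

**Definition 6.** Let $M'$ be the number of levels with $K_m\ge R+2$, and let $S=\sum_{m<M'}\tau(X_m)$. Let $\mathcal L$ be the event that the tagged contender is unresolved after time slot $S$.

The sequence $K_m$ is nonincreasing. After time slot $S$, either nobody remains or exactly one collision of size $R+1$ remains. Conditionally on the digits used up to that time,
$$\Pr\{D>d\mid\text{past}\}=\rho^{d-S}\mathbf 1_{\mathcal L}\qquad\text{on }\{S\le d\}.\tag{8}$$

**Lemma 9.** There is $\eta\in(0,\gamma/3)$, depending only on $p$ and $R$, such that for large $N$, all $G\ge2$ and $0\le s\le\gamma+\eta$,
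$$\mathrm Ee^{sS}\le N^Ce^{\Lambda(s/G)}.$$

*Proof.* Let $\rho_1=\sum_ip_i^{R+2}<\rho$, and choose $\eta\in(0,\gamma/3)$ with $e^{\gamma+\eta}\rho_1<1$. Put $z=e^{s/G}\le e^{2\gamma/3}$.

If $M'>m$, then either $R+2$ contenders share their first $m$ digits, or each of two disjoint groups of $R+1$ contenders does. A union bound and (3) give
$$\mathrm E[z^{Y_N};M'>m]\le CN^{2R+2}\big((z\rho_1)^m+(z\rho)^{2m}\big)\mathrm Ez^{Y_N}.$$
Since $GS\le Y_N+(G-1)M'$,
$$\mathrm Ee^{sS}\le\mathrm Ez^{Y_N}+\sum_{m\ge0}z^{(G-1)(m+1)}\,\mathrm E[z^{Y_N};M'>m].$$
The resulting geometric series have ratios $z^G\rho_1=e^s\rho_1$ and $z^{G+1}\rho^2\le e^{3s/2}\rho^2$. Both are bounded away from $1$ from below. Apply Lemma 7(ii) with $\theta_0=2\gamma/3$. ∎

**Definition 7.** For $G\ge2$ and real $d\ge\mu_N/G$, let
$$I(d)=\max_{0\le\theta\le\gamma/G}\{\theta Gd-\Lambda(\theta)\},\qquad \Psi(d)=\frac{e^{-I(d)}}{\sqrt N\,(1+N\theta_d^2)},\qquad d^*=\frac{\Lambda'(\gamma/G)}G,$$
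where $\theta_d$ is the maximizer.

For $d\le d^*$ we have $\Lambda'(\theta_d)=Gd$. For $d\ge d^*$ we have $\theta_d=\gamma/G$ and $I(d)=\gamma d-\Lambda(\gamma/G)$. By Lemma 7(i), $d^*-\mu_N/G\asymp N/G^2$.

**Theorem 5.** Fix any splitting law $p$ and any $R\ge1$. There is $N_0$ such that the following hold for all $N\ge N_0$, $G\ge2$ and integers $d\ge\mu_N/G$.

(a) The exponent of the tail is $I(d)$:
$$\big|\ln\Pr\{D>d\}+I(d)\big|\le C\ln N.$$

(b) The tail satisfies
$$c\,\Psi(d)\le\Pr\{D>d\}\le C\Big(1+\frac{G\ln N}{\sqrt N}\Big)N^{CG\theta_d}\,\Psi(d).$$
In particular, $\Pr\{D>d\}\asymp\Psi(d)$ if $G\le\sqrt N/\ln N$ and $d-\mu_N/G\le N/(G^2\ln N)$.

(c) The limit $\kappa=\lim_{n\to\infty}\rho^{-n}\Pr\{D>n\}$ is finite and positive. If $\Delta=d-d^*\ge0$, then
$$0\le1-\frac{\Pr\{D>d\}}{\kappa\rho^d}\le N^C\exp\Big(-c\min\Big\{\Delta,\frac{G^2\Delta^2}N\Big\}\Big).$$

*Proof.* Write $\theta=\theta_d$, $s=G\theta\le\gamma$ and $z=e^\theta$. We use Lemma 7 with $\theta_0=2\gamma/3$.

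*Lower bounds.* If $d\le d^*$, then (6) and Lemma 7(iv) give $\Pr\{D>d\}\ge c\Psi(d)$. If $d>d^*$, put $d_0=\lfloor d^*\rfloor$. The same two results give
$$\Pr\{D>d_0\}\ge \frac cN\,\mathrm E(Y_N-Gd^*)^+\ge c\Psi(d^*).$$
By (7), $\Pr\{D>d\}\ge c\rho^{d-d^*+1}\Psi(d^*)=c\rho\Psi(d)$. Since $\Psi(d)\ge cN^{-3/2}e^{-I(d)}$, both lower bounds follow.

*Upper bound in (a).* By (8) and Lemma 9,
$$\Pr\{D>d\}\le\mathrm Ee^{s(S-d)}\le N^Ce^{-I(d)}.$$

*Upper bound in (b).* If $s>\gamma/4$, the bound follows from (a) after enlarging $C$. So assume $s\le\gamma/4$, in which case $\Lambda'(\theta)=Gd$.

The event $M>m$ requires $R+1$ contenders to share $m$ digits. By (3) and Lemma 7(ii),
$$\mathrm E[z^{Y_N};M>m]\le N^C(z\rho)^me^{\Lambda(\theta)}.$$
The event $D>d$ implies $Y_N+GM>Gd$. Hence
$$\Pr\{D>d,\,M>m_0\}\le z^{-Gd}\sum_{m\ge m_0}z^{G(m+1)}\mathrm E[z^{Y_N};M>m]\le N^Ce^{-I(d)}\sum_{m\ge m_0}(z^{G+1}\rho)^m.$$
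Here $z^{G+1}\rho\le\rho^{1/2}$. We can therefore choose an integer $m_0\le C\ln N$ that makes the right side at most $\Psi(d)$.

By (6) and symmetry among contenders,
$$\Pr\{D>d,\,M\le m_0\}\le\frac{QR}N\,\mathrm E(Y_N+Gm_0-Gd)^+.$$
If $\theta\ge N^{-1/2}$, Lemma 7(iii) bounds this by $Ce^{sm_0}\Psi(d)\le CN^{Cs}\Psi(d)$. If $\theta<N^{-1/2}$, Lemma 7(iv) bounds it by $C(\Psi(d)+Gm_0/N)$. In that case $I(d)\le CN\theta^2\le C$, so $\Psi(d)\ge cN^{-1/2}$ and the stated bound follows.

The last assertion of (b) follows from $\theta\le C(Gd-\mu_N)/N$.

*Part (c).* Define $\kappa=\mathrm E[\rho^{-S};\mathcal L]$, which is finite by Lemma 9. By (8),
$$\rho^{-d}\Pr\{D>d\}=\mathrm E[\rho^{-S};\mathcal L,\,S\le d]+\rho^{-d}\Pr\{D>d,\,S>d\}.$$
For $0\le t\le\eta$, Lemma 9 now gives
$$\big|\kappa-\rho^{-d}\Pr\{D>d\}\big|\le\mathrm E[\rho^{-S};S>d]\le N^Ce^{\Lambda((\gamma+t)/G)-td}.\tag{9}$$
Thus $\kappa$ is the stated limit. By (7), $\rho^{-d}\Pr\{D>d\}$ increases to $\kappa$. The lower bound in (b) then gives $\kappa\ge cN^{-3/2}e^{\Lambda(\gamma/G)}$.

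By Lemma 7(i), for some constant $C_1$,
$$\Lambda((\gamma+t)/G)-\Lambda(\gamma/G)\le td^*+C_1Nt^2/G^2.$$
Divide (9) by $\kappa$ and take $t=\min\{\eta,\,G^2\Delta/(2C_1N)\}$. ∎

The exponent $I$ is strictly convex up to $d^*$ and linear afterwards. Its final slope $\gamma$ does not depend on the number of channels. This gives a rule for choosing deadlines.

**Corollary 1.** Under the assumptions of Theorem 5, let $d_\varepsilon$ be the least integer with $\Pr\{D>d_\varepsilon\}\le\varepsilon$. Put $\ell=\ln(1/\varepsilon)$ and
$$\sigma(\ell)=\inf_{0<\theta\le\gamma/G}\frac{\Lambda(\theta)-\theta\mu_N+\ell}{G\theta}.$$
If $\ell\ge C_0\ln N$ for a sufficiently large constant $C_0$, then
$$d_\varepsilon=\frac{\mu_N}G+\Big(1+O\Big(\frac{\ln N}\ell\Big)\Big)\sigma(\ell),\qquad \sigma(\ell)\asymp\frac{\sqrt{N\ell}}G+\ell.$$

*Proof.* The function $\sigma$ is concave, satisfies $\sigma(\ell)\ge\ell/\gamma$, and inverts the exponent: $I(\mu_N/G+\sigma(\ell))=\ell$. Theorem 5(a) and the monotonicity of the tail give
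$$\sigma(\ell-C\ln N)\le d_\varepsilon-\mu_N/G\le\sigma(\ell+C\ln N)+1.$$
Concavity and $\sigma\ge0$ yield the relative error. The order of $\sigma$ follows from $\Lambda(\theta)-\theta\mu_N\asymp N\theta^2$. ∎

**Corollary 2.** Let $G=1$, and fix $p$, $R$ and $0<\theta_0<\gamma$. For large $N$ and every integer $d=\Lambda'(\theta)$ with $0\le\theta\le\theta_0$,
$$\Pr\{D>d\}\asymp\frac{e^{\Lambda(\theta)-\theta d}}{\sqrt N\,(1+N\theta^2)},$$
with constants that also depend on $\theta_0$.

*Proof.* The term in $M$ disappears from (6). Apply Lemma 7(iv). ∎

For fixed $G$, Theorem 5(b) and Corollary 2 give $\Pr\{D>\lceil\mu_N/G\rceil\}\ge cN^{-1/2}$ for large $N$. The staircase has no mass there, so the order $N^{-1/2}$ in Theorem 4 cannot be improved.

## V. Examples

Take fair splitting with $Q=2$ and $R=1$, the setting of [1]. Then
$$\psi=a^2+2y+2ay+y^2,\qquad \chi=\tfrac a2(e^{a/2}-1).$$

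### A. Four Contenders

For $N=4$, recursion (1) gives $W_1=(a^2+2y+2ay+y^2)/16$. Table II lists the first values of (2).

**Table II. Exact values of $\Pr\{D=d\}$ for $N=4$**

| | $d=1$ | $d=2$ | $d=3$ |
|---|---|---|---|
| $G=1$ | $1/8$ | $13/64$ | $121/512$ |
| $G=2$ | $1/8$ | $19/64$ | $127/512$ |

The first row agrees with direct enumeration of the splits. For $G=2$, every level fits in one time slot, and the second row agrees with the known law $\Pr\{D\le d\}=(1-2^{-d})^3$ [6].

### B. Mean Delay of Two Contenders

For $N=2$ and $H=2G$, Theorem 2 gives $\mathrm ED=2$, as it must, since $D$ is geometric. The mean formula in [1] gives
$$1+\sum_{k\ge0}2^{-k}2^{-(k+1)}=\tfrac53.$$
That formula uses unconditional level sizes after conditioning on the level of success. Theorem 2 corrects it.

## VI. Conclusion

For fair splitting, the delay distribution of the MP-CTA can be computed exactly in polynomial time. With $G$ frames per time slot and $G=o(N/\log N)$, it approaches an explicit staircase. For any splitting law, $G\ge2$ and large $N$, its tail beyond the mean load has an explicit exponent and a geometric regime. The safety margin for a miss probability $\varepsilon\le N^{-C_0}$ is of order $\sqrt{N\ln(1/\varepsilon)}/G+\ln(1/\varepsilon)$.

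We have not obtained a polynomial-time exact formula for biased splitting, or the exact power of $N$ in Theorem 5(a).

## Appendix: Proof of Lemma 7

All estimates are uniform in $\theta\in[0,\theta_0]$. Put $z=e^\theta$ and $\Gamma(u,\theta)=\ln F(e^u,e^\theta)$.

The function $\Gamma-Nu$ is strictly convex in $u$ and, by (5), tends to infinity at both ends. So Definition 5 has a unique minimizer $\lambda$. Comparing with the value at $N$ and using (5) gives $\lambda/N-\ln(\lambda/N)\le\beta(z)$. Hence $\lambda\asymp N$.

Let $P^*$ be the law of a Poisson batch of mean $\lambda$, reweighted by $z^Y$, where $Y$ is its number of collisions. The joint law of the batch size $n$ and $Y$ is
$$P^*(n,k)=\frac{\lambda^nz^k\Pr\{Y_n=k\}}{n!\,F(\lambda,z)}.\tag{10}$$
Its mean is $(\Gamma_u,\Gamma_\theta)=(N,\Lambda'(\theta))$, and its covariance matrix $\Sigma$ is the Hessian of $\Gamma$.

*Step 1: derivatives of $\Gamma$.* We use induction over growing domains, a standard device in the analysis of tries (see [12]). Choose $x_0$ so that $e^{x/2}\ge3$ and $(1+1/\rho)b(2x)\le e^{x/2}$ for all $x\ge x_0$. We claim that, for some $\delta>0$,
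$$|F(xe^{\zeta_1},e^{\theta+\zeta_2})|\ge2e^{x/2}\qquad(x\ge x_0,\ \zeta_1,\zeta_2\in\mathbb C,\ |\zeta_1|,|\zeta_2|\le\delta).$$

On $[x_0,x_0/p_{\min}]$, this follows from (5) and compactness. Shrink $\delta$ so that $e^{-\delta}\ge3/4$ and $\theta_0+\delta<\gamma$. If the claim holds at every $p_ix$, then (4) bounds the modulus at $x$ from below by
$$\tfrac34\,2^Qe^{x/2}-e^{x/2}\ge2e^{x/2}.$$
Each such step enlarges the range of $x$ by the factor $1/p_{\max}$, which proves the claim.

Thus $\Gamma$ is analytic on a polydisc of radius $\delta$ about $(\ln\lambda,\theta)$. By (5), its real part there lies between $0$ and $CN$. The Borel–Carathéodory and Cauchy inequalities show that its second and third derivatives are $O(N)$ on the polydisc of radius $\delta/2$.

*Step 2: the characteristic function.* Let $\mathcal W$ be the set of words $w$ with $\lambda p_w\le1$ that have no proper prefix with this property. For large $N$, it is a complete prefix code with $p_{\min}<\lambda p_w\le1$ and $|\mathcal W|\ge\lambda$. Let $n_w$ be the occupancy of $w$.

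Condition on the values $\min(n_w,R+1)$ for $w\in\mathcal W$. They determine all collisions that are proper prefixes of words in $\mathcal W$. Under $P^*$, the subtrees rooted at the colliding words of $\mathcal W$ are then independent.

In each such subtree, the pair (contenders, collisions) takes each of the values
$$(R+1,1),\qquad(R+1,2),\qquad(R+2,2)$$
with probability at least $c$. Indeed, their Poisson probabilities are bounded below, and the normalizing constant is bounded above by (5). Their successive differences are the two unit vectors. So each subtree has a characteristic function of modulus at most $e^{-c|t|^2}$ for $t\in[-\pi,\pi]^2$.

Let $V$ count the colliding words of $\mathcal W$, and let $\varphi$ be the characteristic function of (10). We have shown that $|\varphi(t)|\le\mathrm E^*e^{-c|t|^2V}$.

Harris's inequality [16] states that an increasing and a decreasing function of independent variables have nonpositive covariance. Under the unweighted Poisson law, the $n_w$ are independent, $\mathrm E[z^Y\mid(n_w)]$ is increasing, and $e^{-c|t|^2V}$ is decreasing. Hence
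$$|\varphi(t)|\le\mathrm Ee^{-c|t|^2V}\le e^{-c'N|t|^2}.\tag{11}$$
The last step holds because $V$ is then a sum of at least $\lambda$ independent indicators with means bounded below.

Expanding (11) at $t=0$ and using Step 1 shows that both eigenvalues of $\Sigma$ are of order $N$. Implicit differentiation gives $\Lambda''=\det\Sigma/\Sigma_{11}\asymp N$. At $\theta=0$ we have $F=e^\lambda$ and $\lambda=N$, so $\Lambda(0)=0$ and $\Lambda'(0)=\mu_N$. This proves (i).

*Step 3: inversion.* By Step 1, the logarithm of the centered characteristic function equals $-\frac12t^{\mathsf T}\Sigma t+O(N|t|^3)$ near $0$. Use this expansion for $|t|\le N^{-2/5}$ and (11) elsewhere. Fourier inversion gives, uniformly in $k$,
$$P^*(N,k)=\frac1{2\pi\sqrt{\det\Sigma}}\left(\exp\Big(-\frac{(k-\Lambda'(\theta))^2}{2\Lambda''(\theta)}\Big)+o(1)\right).$$
By (10) and Stirling's formula,
$$\Pr\{Y_N=k\}=(1+o(1))\sqrt{2\pi N}\,e^{\Lambda(\theta)-\theta k}P^*(N,k).$$
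Multiplying by $e^{\theta k}$ and summing over $k$ proves (ii). The two displays also give
$$\Pr\{Y_N=k\}\le CN^{-1/2}e^{\Lambda(\theta)-\theta k}\tag{12}$$
for all $k$, and the reverse inequality with $c$ in place of $C$ when $|k-\Lambda'(\theta)|\le2\sqrt N$.

*Step 4: summation.* Part (iii) follows from (12) and $\sum_{j>k}(j-k)e^{-\theta(j-k)}\le C\theta^{-2}$. The same sum restricted to $j\le k+2\sqrt N$ is at least $cN/(1+N\theta^2)$, which gives the lower bound in (iv).

The upper bound in (iv) follows from (iii) when $\theta\ge N^{-1/2}$. Otherwise $\Lambda(\theta)-\theta k=O(1)$ by (i). Applying (iii) with the parameter $N^{-1/2}$ then gives
$$\mathrm E(Y_N-k)^+\le\mathrm E(Y_N-\mu_N)^+\le C\sqrt N,$$
as required. ∎
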